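# Linear and Semidefinite Formulations of the Minimum k-Cardinality Cut Problem in Planar Graphs: A Tight Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum $k$-cardinality cut problem asks for a lightest cut with exactly $k$ edges. In planar graphs it can be solved in pseudopolynomial time, and the unconstrained cut polytope has a linear formulation of polynomial size. We determine the cost of the cardinality constraint for formulations that may depend on the graph and on $k$, but not on the weights. On the $n$-vertex square grid, if $k$ is bounded away from $0$ and from the number of edges by a constant fraction of the latter, every exact semidefinite formulation has size $2^{\Omega(\sqrt n)}$. Weights $1,2,3$ suffice to show this. A linear formulation of size $2^{O(\sqrt n)}$ exists for every planar graph, so the bound is tight. We also construct planar graphs on which every formulation of size at most $2^{cn^{1/4}}$, for a constant $c>0$, has integrality gap $2^{\Omega(n^{1/4})}$ for positive weights. The proof adapts a recent averaging method for the matching polytope by means of a random layout of an expander in the grid, with constant area per crossing.

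## 1. INTRODUCTION

Cut problems with a prescribed number of edges were studied by Bruglieri, Maffioli and Ehrgott [8]. They are strongly NP-hard in general graphs. Bruglieri, Maffioli and Trubian [9] showed that the planar case is pseudopolynomial, by reducing it to exact perfect matching and evaluating Pfaffians.

Because that algorithm is slow, they also examined the polyhedral approach. The cut polytope of a planar graph has a linear formulation of polynomial size [3]. They observed that adding the cardinality equation to it does not give the convex hull of the feasible cuts. They then compared linear, semidefinite and Lagrangian relaxations, and gave an example in which the Lagrangian bound is arbitrarily weak.

This leaves open whether some other small linear or semidefinite program solves the planar problem, or at least approximates it. We show that none does.

Graphs are simple. For $G=(V,E)$ we write $n=|V|$ and $m=|E|$, and $\delta(X)$ is the set of edges with exactly one end in $X\subseteq V$.

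**Definition 1.** $\mathrm{KCUT}(G,k)$ is the convex hull of the incidence vectors of the cuts $\delta(X)$ with exactly $k$ edges. For weights $w$, the minimum of $w^{\mathsf T}\xi$ over $\mathrm{KCUT}(G,k)$ is denoted by $\mathrm{opt}(w)$.

**Definition 2.** A *formulation of size $r$* for $(G,k)$ is a set
$$\mathcal R=\{\pi(\Phi):\Phi\in\mathcal L,\ \Phi\succeq0\}\supseteq \mathrm{KCUT}(G,k),$$
where $\mathcal L$ is an affine space of real symmetric matrices of order $r$ and $\pi$ is an affine map to $\mathbb R^E$. It is *exact* if equality holds. Its *bound* is $z(w)=\inf\{w^{\mathsf T}\xi:\xi\in\mathcal R\}$.

Linear programs with $r$ nonnegative variables are the case of diagonal matrices. No symmetry or computability is required. The best Lagrangian bound of [9] is also covered. It optimizes over the convex hull of the nonempty cuts intersected with the cardinality equation, and in planar graphs this set has a formulation of polynomial size by [2, 3].

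Section 1.1 states the results. Section 2 gives the upper bound and passes from formulations to matrix factorizations. Section 3 proves an averaging lemma, and Section 4 describes the planar layout. Section 5 combines them for a parity constraint. Section 6 returns to the cardinality constraint, and Section 7 contains final remarks.

### 1.1. Size of Formulations for Minimum k-Cardinality Cut

**Theorem 1.** *There are constants $c>0$ and $\kappa_0$ with the following property. Let $G$ be a square grid and let $\kappa=\min\{k,m-k\}\ge\kappa_0$. For every formulation of $(G,k)$ of size at most $2^{c\sqrt\kappa}$ there are weights $w:E\to\{1,2,3\}$ with*
$$z(w)<\mathrm{opt}(w)-\tfrac12 .$$

Together with Proposition 1 below, this shows that the smallest exact formulation has size $2^{\Theta(\sqrt n)}$ whenever $\kappa=\Omega(m)$. Semidefinite programming thus improves on linear programming by at most a constant factor in the exponent.

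**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are a connected planar graph $G$ with at most $n$ vertices and a feasible cardinality $k$ with the following property. For every formulation of size at most $2^{cn^{1/4}}$ and every positive integer $\rho\le2^{cn^{1/4}}$, there are weights $w:E\to\{1,\,1+2k\rho\}$ with*
$$z(w)<\mathrm{opt}(w)/\rho .$$

When $\rho$ is polynomial in $n$, so are these weights. The Pfaffian method of [9] then solves the instances in polynomial time.

**Corollary 1.** *There are $n$-vertex planar graphs of maximum degree three, with red and blue edges, for which the polytope of perfect matchings with a given number of red edges needs exact formulations of size $2^{\Omega(\sqrt n)}$.*

**Corollary 2.** *In a minor-closed class of graphs, all the polytopes $\mathrm{KCUT}(G,k)$ have exact formulations of polynomial size if and only if the class has bounded treewidth.*

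**TABLE 1.** Worst-case size of exact formulations in planar graphs. Each entry holds for both linear and semidefinite programs.

| Feasible solutions | No cardinality constraint | Cardinality constraint |
|---|---|---|
| Cuts | polynomial [3] | $2^{\Theta(\sqrt n)}$ |
| Perfect matchings | polynomial [4] | $2^{\Omega(\sqrt n)}$ |

For linear programs, Rothvoss [18] proved an exponential bound for perfect matchings in complete graphs. Jia, Svensson and Yuan [12] proved one for bipartite matchings with a parity or cardinality constraint; see also [15]. Their graphs are far from planar. The planar and nearly planar bounds of Avis and Tiwary [1] concern NP-hard problems. We know of no earlier superpolynomial bound for $\mathrm{KCUT}(G,k)$ with $G$ planar, even for linear programs.

For semidefinite programs, the approach through sums of squares is due to Lee, Raghavendra and Steurer [14]. Exponential bounds were obtained recently by OpenAI [16] for perfect matchings in complete graphs, by Kothari and Lin [13] for constraint satisfaction problems, and in [19].

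The closest work is [16], and our analytic scheme is theirs. One averages a factorization over local random choices, controls the Frobenius norm of a weighted Gram matrix, and applies Grigoriev's functional [11] for a parity system on an expander. Lemma 2 is a variant of their smoothing step, with a matrix square root in place of their orthogonal splitting.

The main new ingredient is the layout of Section 4. The construction of [16] joins complete graphs along an expander, and neither is available in the plane. We give each vertex of the expander a long band of the grid, which reserves corridors at random positions. The edges are routed through these corridors afterwards. The corridors cut every band into pieces, but no fixed place is likely to be cut, and this suffices for the averaging.

## 2. SOME FACTS ON FORMULATIONS

The upper bound is a standard dynamic program.

**Proposition 1.** *If $G$ has pathwidth $p$, then $(G,k)$ has an exact linear formulation of size $O(2^pnm)$. This is $2^{O(\sqrt n)}$ for planar graphs, and polynomial for graphs of bounded treewidth.*

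**Proof.** Order the vertices so that, for each $i$, at most $p$ of the first $i$ have a neighbor among the others. Form an acyclic digraph whose nodes record $i$, the shores of those at most $p$ vertices, and the number of cut edges among the first $i$ vertices. An arc assigns the next vertex to a shore.

The paths that end with $i=n$ and count $k$ correspond to the feasible shores. The incidence vector of the cut is a linear function of that of the path, and the unit flow polytope is integral. Finally, $p=O(\sqrt n)$ for planar graphs and $p=O(\log n)$ for bounded treewidth [5]. ∎

We write $\langle A,B\rangle=\mathrm{tr}(A^{\mathsf T}B)$, and $\|A\|$ for the Frobenius norm. The next lemma is the factorization theorem of [10], with a rescaling in the spirit of [7].

**Lemma 1.** *Let $\mathcal R$ be a formulation of size $r$. Take finitely many points $\xi_i\in\mathcal R$, and affine functions $f_j$ that are nonnegative on $\mathcal R$. Then there are positive semidefinite matrices $A_i,B_j$ with*
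$$f_j(\xi_i)=\langle A_i,B_j\rangle,\qquad \|A_i\|\le r+1,\qquad \|B_j\|\le\max_i f_j(\xi_i).$$

**Proof.** After passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. Duality gives $B_j'\succeq0$ and $\mu_j\ge0$ with $f_j(\pi(\Phi))=\langle\Phi,B_j'\rangle+\mu_j$ on $\mathcal L$. Choose $\Phi_i\succeq 0$ in $\mathcal L$ with $\pi(\Phi_i)=\xi_i$, and put $A_i=\Phi_i\oplus1$ and $B_j=B_j'\oplus\mu_j$. Compress all these matrices to the sum of the ranges of the $A_i$.

Let $\bar A$ be a convex combination of the $A_i$ of maximum determinant. Replace $A_i$ by $\bar A^{-1/2}A_i\bar A^{-1/2}$ and $B_j$ by $\bar A^{1/2}B_j\bar A^{1/2}$, so that now $\bar A=I$. Maximality gives $\mathrm{tr}(A_i-I)\le0$. Also $\mathrm{tr}\,B_j=\langle\bar A,B_j\rangle\le\max_if_j(\xi_i)$. The norm of a positive semidefinite matrix is at most its trace. ∎

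## 3. AVERAGING POSITIVE SEMIDEFINITE MATRICES

Let $\mathcal X$ be the family of subsets of even size of a finite set. It is a vector space over $\mathbb F_2$, and we write $+$ for symmetric difference. Its characters are $\chi_S(X)=(-1)^{|S\cap X|}$, where $S$ and its complement give the same character. Averages over vector spaces are uniform.

**Definition 3.** Let $Z$ be a finite vector space over $\mathbb F_2$. A *step* with signal space $Z$ is a random pair $(\mathcal N,\sigma)$, where $\mathcal N$ is a subspace of $\mathcal X$ and $\sigma:Z\to\mathcal X$ is linear.

1. A set $S$ is *erased* if $\chi_S$ is not constant on $\mathcal N$.
2. It is *exposed* if it is not erased and $\chi_S\circ\sigma$ is not constant.
3. The step is *$\varepsilon$-hiding* if $\Pr(S\text{ exposed})\le\varepsilon\Pr(S\text{ erased})$ for every $S$.

For a character $\alpha$ of $Z$, put $|\alpha|=0$ if it is trivial and $|\alpha|=1$ otherwise.

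**Lemma 2.** *Let $\lambda\ge1$, and let a $\lambda^{-4}$-hiding step be given. Let $Q$ be a function on $\mathcal X$ with positive semidefinite values. Then there are an outcome $(\mathcal N,\sigma)$ and a function $Q'$ on $\mathcal X$ with positive semidefinite values, with blocks $Q'_{\alpha\beta}$ indexed by pairs of characters of $Z$, such that*
$$\mathbb E_{\nu\in\mathcal N}\,Q(X+\nu+\sigma(z))=\sum_{\alpha,\beta}\lambda^{-|\alpha|-|\beta|}\alpha(z)\beta(z)\,Q'_{\alpha\beta}(X)\tag{1}$$
*for all $X$ and $z$, and*
$$\mathbb E_X\|Q'(X)\|^2\le\mathbb E_X\|Q(X)\|^2.$$

**Proof.** Fix an outcome and $X$. Call the left side of (1) $\bar Q(z)$, and put $Q_0=\mathbb E_z\bar Q(z)$. Expand the positive semidefinite square root as
$$U(z)=\bar Q(z)^{1/2}=\sum_\alpha\alpha(z)U_\alpha.$$
The $U_\alpha$ are symmetric. Write $U_0$ for the coefficient of the trivial character. Let $M$ be the row of blocks $\lambda^{|\alpha|}U_\alpha$, and set $Q'(X)=M^{\mathsf T}M$. Then (1) holds.

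Put $\Delta=\mathbb E_z(U-U_0)^2=Q_0-U_0^2$. Then $0\preceq\Delta\preceq Q_0$, so $\mathrm{tr}\,\Delta^2\le\mathrm{tr}(Q_0\Delta)$. Since $MM^{\mathsf T}=Q_0+(\lambda^2-1)\Delta$, we get
$$\|Q'(X)\|^2=\|MM^{\mathsf T}\|^2\le\|Q_0\|^2+(\lambda^4-1)\,\mathrm{tr}(Q_0\Delta).$$

Let $T=Q_0^{1/2}$. We have $\mathbb E_z(U-T)^2=\Delta+(U_0-T)^2$, and hence
$$\mathrm{tr}(Q_0\Delta)\le\mathbb E_z\|T(U-T)\|^2.$$
Let $x$ and $y$ be eigenvectors of $T$ and $U(z)$, with eigenvalues $\tau,\gamma\ge0$. Then
$$x^{\mathsf T}T(U-T)y=\tau(\gamma-\tau)\,x^{\mathsf T}y,\qquad x^{\mathsf T}(U^2-T^2)y=(\gamma+\tau)(\gamma-\tau)\,x^{\mathsf T}y .$$
Summing squares over two orthonormal eigenbases gives $\|T(U-T)\|\le\|U^2-T^2\|$. Therefore
$$\|Q'(X)\|^2\le\|Q_0\|^2+\lambda^4\,\mathbb E_z\|\bar Q(z)-Q_0\|^2.\tag{2}$$

Now expand $Q=\sum_S\hat Q(S)\chi_S$ over the distinct characters. As functions of $X$, the matrix $\bar Q(z)-Q_0$ contains exactly the exposed terms, and $Q_0$ contains the terms that are neither erased nor exposed. By Parseval's identity, the mean of (2) over $X$ and the outcome is at most
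$$\sum_S\|\hat Q(S)\|^2\big(1-\Pr(S\text{ erased})+\lambda^4\Pr(S\text{ exposed})\big)\le\mathbb E_X\|Q(X)\|^2.$$
Some outcome is at least as good as the mean. ∎

The lemma does not depend on the order of the matrices, so it can be iterated. Each step may depend on the outcomes chosen before it.

## 4. A RANDOM LAYOUT OF A CUBIC GRAPH IN THE GRID

Let $H$ be the $s\times s$ grid, with $s$ even, and let $\mathcal X$ consist of the even subsets of $V(H)$. Two vertex sets, or edges, are *close* if their distance in the maximum norm is at most $1$. At most $48$ edges are close to a given edge, itself included.

Fix $0<\varepsilon\le1$ and put $p=2^{-48}$. Choose integers $j,K,b,q$, depending only on $\varepsilon$, with
$$(1-p)^j\le\frac\varepsilon4,\qquad K=48^2j,\qquad b\ge\frac{6K}{\varepsilon p},\qquad q\ge1+\frac1\varepsilon,\quad q\text{ odd}.$$

Let $\Gamma$ be a cubic graph on $\{1,\dots,t\}$. Reserve a rectangle of $H$ that avoids the boundary, and divide it as follows.

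- From top to bottom it has one *band* of $K$ rows for each vertex $1,\dots,t$. Each band is followed by a *gap* of $q+3$ rows.
- From left to right it has one *strip* for each edge of $\Gamma$. A strip contains $b$ *slots* of $q$ columns, each followed by $q$ unused columns.

The rectangle has $t(K+q+3)$ rows and $3qbt$ columns, so it fits when $t$ is at most a constant times $s$. We perform one step for each vertex of $\Gamma$, and then one for each edge.

### 4.1. The Step of a Vertex

For a vertex $u$, choose one slot in every strip, uniformly and independently. The intersections of these slots with band $u$ are its *corridors*.

For each of the three edges $e$ at $u$, the *pad* $P_{ue}$ is one row of the corridor in strip $e$. It is the first row if $u$ is the smaller end of $e$, and the second row otherwise. Pads have odd size $q$. Let $Z_u$ consist of the vectors $(z_{ue})_{e\ni u}\in\mathbb F_2^3$ with sum zero, and put
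$$\sigma_u(z_u)=\sum_{e\ni u}z_{ue}P_{ue}.$$

Next, mark each grid edge within the band independently with probability $1/2$. A marked edge is a *domino* if it is close to no other marked edge and to no corridor. Let $\mathcal N_u$ be spanned by the dominoes, viewed as pairs of vertices.

**Lemma 3.** *The step $(\mathcal N_u,\sigma_u)$ is $\varepsilon$-hiding.*

**Proof.** Fix $S$, and let $D$ be the set of edges of $\delta(S)$ within the band. The set $S$ is erased exactly when $D$ contains a domino. If each of the three pads lies in $S$, or none meets $S$, then $S$ is not exposed. This settles the case $D=\emptyset$.

A given edge is close to at most one slot, so it is close to a corridor with probability at most $1/b$. Independently, with probability at least $p$, it is marked and no other edge close to it is marked.

Suppose $1\le|D|<K$. Then $S$ is erased with probability at least $p/2$. Some row of the band contains no edge of $D$, and after complementing $S$ we may assume that this row misses $S$. Fewer than $K$ columns of the band contain an edge of $D$, and all the other columns miss $S$. Thus some pad meets $S$ with probability at most $3K/b\le\varepsilon p/2$, as required.

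Suppose $|D|\ge K$. Choose greedily $j$ edges of $D$ such that no edge is close to two of them. Their marking events are independent. So $S$ fails to be erased with probability at most $(1-p)^j+j/b\le\varepsilon/2$. It is therefore exposed with probability at most $\varepsilon/2$ and erased with probability at least $1/2$. ∎

### 4.2. The Step of an Edge

Fix the outcomes of all the vertex steps. For an edge $e=uv$ with $u<v$, draw $q$ disjoint paths, called *lanes*. They start directly below the vertices of $P_{ue}$ and end directly above those of $P_{ve}$. Within bands they run down the columns of the corridors of strip $e$.

Within a gap, the lanes move from one slot to the next. They run vertically in the first row and the last two rows of the gap. Each makes its horizontal move in a different one of the other $q$ rows. For a move to the right the rightmost lane turns first, and symmetrically for a move to the left.

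Each lane spans $(v-u)(K+q+3)$ rows, an even number, and its horizontal moves have lengths divisible by $2q$. So each lane has an even number of vertices. The lanes and the two pads together form a connected set, the *ribbon* of $e$, which meets every row in an interval.

Choose one lane $L_e$ uniformly at random. Put $Z_e=\mathbb F_2$ and $\sigma_e(z_e)=z_eL_e$. Let $\mathcal N_e$ be spanned by the other lanes.

**Lemma 4.** *The step $(\mathcal N_e,\sigma_e)$ is $\varepsilon$-hiding.*

**Proof.** Count the lanes that meet $S$ in an odd number of vertices. If there are none, or at least two, then $S$ is never exposed. If there is exactly one, then $S$ is exposed with probability $1/q$ and erased with probability $(q-1)/q$. ∎

### 4.3. The Join of a Layout

An *odd join* of a graph is an edge set $J$ in which every vertex has odd degree. Summing degrees gives
$$|J\cap\delta(X)|\equiv|X|\pmod2\quad\text{for every vertex set }X.\tag{3}$$

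An *incidence* of $\Gamma$ is a pair $(u,e)$ with $u\in e$. Its *link* is the grid edge joining $P_{ue}$ to the corresponding end of $L_e$.

**Lemma 5.** *For every outcome of all the steps, $H$ has an odd join $J$ with the following properties.*

1. *$J\cap\delta(\nu)=\emptyset$ for every $\nu$ in one of the spaces $\mathcal N_u$ or $\mathcal N_e$.*
2. *$J\cap\delta(P_{ue})$ consists of the link of $(u,e)$.*
3. *$J\cap\delta(L_e)$ consists of the two links of $e$.*

**Proof.** Call the dominoes and ribbons *objects*. No two objects are close. In particular, in a band and in the rows adjacent to it, a ribbon stays in the columns of that band's corridor. The *collar* of an object is the set of vertices at distance exactly $1$ from it. It lies in $H$ and meets no object.

Every collar is connected. Indeed, the object meets its rows in intervals $[l_y,r_y]$, and consecutive intervals overlap. To the left of the object, the collar meets each of these rows in an interval. The intervals in rows $y$ and $y+1$ share the column $\min(l_y,l_{y+1})-1$. The right side is similar, and the row above and the row below the object join the two sides.

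Any path can therefore be diverted around the objects. Hence the *rest*, which is the complement of their union, is connected.

Partition $V(H)$ into the dominoes, the lanes not chosen, the sets $P_{ue}\cup L_e\cup P_{ve}$, and the rest. All parts are connected and have even size; for the rest this follows because $s$ is even. Choose a spanning tree of each part. For $P_{ue}\cup L_e\cup P_{ve}$, use the three paths and the two links.

A tree of even order has an odd join, formed by the edges whose removal leaves two odd components. Let $J$ be the union of these joins. No edge of $J$ joins different parts, and all links belong to $J$ because pads are odd. The three properties follow. ∎

## 5. THE PARITY VERSION OF THE PROBLEM

Let $X,Y\subseteq V(H)$ with $|X|$ odd and $|Y|$ even, and let $J$ be an odd join. By (3), the cuts $\delta(X)$ and $\delta(Y)$ disagree on at least one edge of $J$. We show that this fact has no small semidefinite certificate.

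**Proposition 2.** *There is $c_0>0$ such that the following holds for all sufficiently large even $s$ and all $0<\theta\le1$. Suppose that*
$$|J\cap\delta(X+Y)|-\theta=\langle A(X),B(J,Y)\rangle$$
*for all such $X,Y,J$, where the matrices are positive semidefinite, $\|A(X)\|\le a_1$ and $\|B(J,Y)\|\le a_2$. Then $a_1a_2\ge\theta\,2^{c_0s}$.*

**Proof.** By [6], there is $0<\eta\le1$ such that, for every large even $t$, some cubic graph $\Gamma$ on $t$ vertices satisfies
$$|\delta_\Gamma(U)|\ge\eta\min\{|U|,t-|U|\}\quad\text{for all }U\subseteq V(\Gamma).$$
Put $\lambda=2^{200/\eta}$ and $\varepsilon=\lambda^{-4}$. Take the largest even $t$ for which the layout fits in $H$. Then $t\ge c_0s$ for an absolute constant $c_0>0$.

*Averaging.* Let $Z$ be the product of all the spaces $Z_u$ and $Z_e$, so that $|Z|=2^{7t/2}$. For a character $\alpha$ of $Z$, let $|\alpha|$ be the number of its nontrivial components.

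Fix an odd set $X_0$. Starting from the function $X\mapsto A(X_0+X)$ on $\mathcal X$, apply Lemma 2 to the vertex steps and then to the edge steps. Each application acts on the function $Q'$ produced by the previous one. The mean squared norm never increases, so the last function has norm at most $a_1$ at some point of $\mathcal X$.

Substituting the identities (1) into one another, we obtain an outcome of all the steps, an odd set $X^*$, and a matrix $Q\succeq0$ with $\|Q\|\le a_1$ such that
$$\mathbb E_\nu\,A\Big(X^*+\nu+\sum_{(u,e)}z_{ue}P_{ue}+\sum_ez_eL_e\Big)=\sum_{\alpha,\beta}\lambda^{-|\alpha|-|\beta|}\alpha(z)\beta(z)\,Q_{\alpha\beta}\tag{4}$$
for all $z\in Z$. Here $\nu$ is a sum of independent uniform elements of the spaces $\mathcal N_u$ and $\mathcal N_e$.

*Evaluation.* Take $J$ from Lemma 5. Let $\mathcal I$ be the set of the $3t$ incidences. Fix $i_0\in\mathcal I$ and put $Y=X^*+P_{i_0}$, an even set. For $i=(u,e)$, put $\psi_i(z)=(-1)^{z_{ue}+z_e}$. Put $c_{i_0}=-1$, and $c_i=1$ for $i\ne i_0$.

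Let $X$ be any argument of $A$ in (4). By Lemma 5, the set $J\cap\delta(X+Y)$ consists of the links of those $i$ for which $c_i\psi_i(z)=-1$. Pairing (4) with $B=B(J,Y)$ therefore gives
$$\sum_{i\in\mathcal I}\frac{1-c_i\psi_i(z)}2-\theta=\sum_{\alpha,\beta}\lambda^{-|\alpha|-|\beta|}\,\Omega_{\alpha\beta}\,\alpha(z)\beta(z),\tag{5}$$
where $\Omega_{\alpha\beta}=\langle Q_{\alpha\beta},B\rangle$. The matrix $\Omega$ is positive semidefinite, and $|\Omega_{\alpha\beta}|\le a_1a_2$.

*A separating functional.* For $I\subseteq\mathcal I$, put $\psi_I=\prod_{i\in I}\psi_i$. Call a vertex or edge of $\Gamma$ *split* if $I$ contains some but not all of its incidences. The number $g$ of split vertices and edges equals $|\psi_I|$.

Let $U$ be the set of vertices all of whose incidences are in $I$. An edge leaving $U$ is either split or ends at a split vertex, so $|\delta_\Gamma(U)|\le3g$. Also $|I|\le3|U|+3g$ and $3t-|I|\le3(t-|U|)$. By expansion,
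$$\min\{|I|,\,3t-|I|\}\le12\,|\psi_I|/\eta.\tag{6}$$
In particular, $\psi_I$ is trivial exactly when $I=\emptyset$ or $I=\mathcal I$.

We can thus define a linear functional $\Lambda$ on the real functions on $Z$ by setting $\Lambda(\psi_I)=\prod_{i\in I}c_i$ for $|I|<t$, and $\Lambda=0$ on all other characters. It takes the value $-\theta$ on the left side of (5).

Put $d=\eta t/25$. We claim that the matrix with entries $\Lambda(\alpha\beta)$, for $|\alpha|,|\beta|\le d$, is positive semidefinite. Call two such characters equivalent if their product has the form $\psi_I$. By (6), $I$ can then be chosen, uniquely, with $|I|<t$; call it $I_{\alpha\beta}$.

For equivalent $\alpha,\beta,\gamma$, the set $I_{\alpha\beta}+I_{\alpha\gamma}+I_{\beta\gamma}$ gives the trivial character and has fewer than $3t$ elements. It is therefore empty, and
$$\Lambda(\alpha\beta)=\Lambda(\alpha\gamma)\Lambda(\beta\gamma).$$
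Fixing $\gamma$ in each class shows that the matrix is block diagonal with positive semidefinite blocks of rank one. This proves the claim.

Now apply $\Lambda$ to the right side of (5). The terms with $|\alpha|,|\beta|\le d$ sum to an inner product of two positive semidefinite matrices, which is nonnegative. There are at most $2^{7t}$ other terms, each of absolute value at most $\lambda^{-d}a_1a_2=2^{-8t}a_1a_2$. Hence $-\theta\ge-2^{-t}a_1a_2$. ∎

## 6. THE CARDINALITY CONSTRAINT

Adding the equation $\sum_e\xi_e=k$ to a formulation does not change its size and can only raise its bound. We assume from now on that it is present.

For disjoint edge sets $E^0,E^1$ of $G$, the corresponding *error function* is
$$f(\xi)=\sum_{e\in E^0}\xi_e+\sum_{e\in E^1}(1-\xi_e).$$

**Definition 4.** The pair $(G,k)$ *simulates* $H$ if one can assign a $k$-cardinality cut $\xi(X)$ of $G$ to each odd set $X\subseteq V(H)$, and an error function $f_{J,Y}$ to each odd join $J$ and even set $Y$, so that:

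1. $f_{J,Y}\ge1$ on every $k$-cardinality cut of $G$;
2. $f_{J,Y}(\xi(X))=|J\cap\delta(X+Y)|$.

**Lemma 6.** *Let $c_1=c_0/3$, and let $s$ be even and sufficiently large. If $(G,k)$ simulates $H$, then every formulation of size at most $2^{c_1s}$ contains a point $\xi$ with $f_{J,Y}(\xi)<2^{-c_1s}$ for some $J$ and $Y$.*

**Proof.** Otherwise all the functions $f_{J,Y}-\theta$, with $\theta=2^{-c_1s}$, are nonnegative on the formulation. Lemma 1 and Proposition 2 then give $(2^{c_1s}+1)\cdot2s^2\ge2^{2c_1s}$, which is false for large $s$. ∎

Below, $M_0$ is the perfect matching of $H$ formed by horizontal edges. It is an odd join, so (3) applies to it.

### 6.1. Square Grids

**Proof of Theorem 1.** Let $G$ be the $\ell\times\ell$ grid. Since $G$ is bipartite, the map $\xi\mapsto\mathbf 1-\xi$ exchanges cuts of cardinalities $k$ and $m-k$. Replacing $w$ by $4-w$, we may assume $k\le m/2<\ell^2$.

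Let $s$ be the largest even integer not exceeding $\sqrt k/24$. We show that $(G,k)$ simulates $H$. Choose a $12s\times12s$ *box* in the interior of $G$.

*Cells.* Inside the box and away from its border, divide a $4s\times4s$ array into $4\times4$ *cells* $C_v$, one for each $v\in V(H)$. For each $uv\in M_0$ with $u$ on the left, transfer the second vertex of the left column of $C_v$ to $C_u$.

All cells remain connected. Neighboring cells are joined by six edges if they correspond to an edge of $M_0$, and by four otherwise. Each cell has $0$, $4$ or $8$ edges leaving the array. For $C(X)=\bigcup_{v\in X}C_v$, relation (3) gives
$$|\delta_G(C(X))|\equiv2|X|\pmod4,\qquad|\delta_G(C(X))|\le18s^2.\tag{7}$$

*Counters.* Choose $5s^2$ further vertices of the box, called *counters*. They avoid the border and are close neither to the array nor to one another. A lattice of spacing two, with $s$ columns and $5s$ rows, fits beside the array. The remaining vertices of the box form the *background*, which is connected.

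*The outside.* Put $k'=k-18s^2-2$. For large $\kappa_0$, we can write $k'=3i+4i'$ with $0\le i\le3$ and $0\le i'<\ell^2/4$. A color class of $G$ has at least
$$\frac{(\ell-2)^2-1}{2}-\frac{\ell^2}{8}\ge\frac{\ell^2}{4}$$
vertices of degree four outside the box. Let $W$ consist of $i'$ of them and $i$ vertices of degree three from the same class. Then $|\delta_G(W)|=k'$.

For odd $X$, let $\xi(X)$ be the cut whose shore consists of $W$, $C(X)$, and
$$\big(18s^2+2-|\delta_G(C(X))|\big)/4$$
counters. By (7), this number is an integer between $0$ and $5s^2$. The cut has exactly $k$ edges.

Given $J$ and $Y$, define $E^0$ and $E^1$ as follows.

- Edges inside a cell or inside the background go to $E^0$.
- An edge with an end outside the box goes to $E^1$ if it belongs to $\delta_G(W)$, and to $E^0$ otherwise.
- For each $uv\in J$, choose one edge between $C_u$ and $C_v$. It goes to $E^1$ if $uv\in\delta(Y)$, and to $E^0$ otherwise.

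Condition 2 of Definition 4 is immediate. For condition 1, consider any cut with no errors, and take its shore that misses the background. Inside the box this shore consists of some $C(X)$ and some counters, and $J\cap\delta(X+Y)=\emptyset$. By (3), $|X|$ is even. By (7), the cardinality of the cut is congruent to $k'$ modulo $4$, whereas $k\equiv k'+2$. So the cut is not feasible.

Take $\xi$ and $f=f_{J,Y}$ from Lemma 6. Let $w$ equal $3$ on $E^0$, $1$ on $E^1$, and $2$ elsewhere. On the hyperplane $\sum_e\xi_e=k$,
$$w^{\mathsf T}\xi=2k-|E^1|+f(\xi).$$
Hence $z(w)<\mathrm{opt}(w)-1+2^{-c_1s}$. Since $s=\Theta(\sqrt k)$, the theorem follows. ∎

### 6.2. Integrality Gaps

To obtain a large ratio with positive weights we need $E^1=\emptyset$. We achieve this by letting the cardinality constraint force certain pairs of vertices apart.

**Proof of Theorem 2.** Put $\mu=|E(H)|$, $D=\mu+s^2$ and $k=3D\mu+\mu+1$. Orient the edges of $H$ arbitrarily, and obtain $G$ from $H$ by the following additions.

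- For each edge $uv$, add a vertex $p_{uv}$ adjacent to $u$, and $D$ internally disjoint paths of length three from $p_{uv}$ to $v$.
- For each $uv\in M_0$, add a path of length two from $u$ to $v$.

The graph $G$ is simple, connected and planar, and has $\Theta(s^4)$ vertices. Take $s$ even and as large as possible subject to $|V(G)|\le n$.

If a cut leaves some $p_{uv}$ and $v$ on the same shore, then it contains at most two edges of each of their $D$ paths. Its cardinality is then at most $3D\mu-D+2\mu+s^2<k$. So every feasible cut separates all these pairs.

Consider a cut that separates them all, and let $X$ be the intersection of a shore with $V(H)$. The cut contains exactly one of the edges $uv$ and $up_{uv}$, and an odd number of edges of each path of length three. By (3), the paths of length two contribute $|X|$ modulo $2$. The cardinality is thus congruent to $k-1+|X|$, so $|X|$ is odd for every feasible cut.

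Conversely, let $|X|$ be odd, and put $i=|M_0\cap\delta(X)|$, which is odd. Place each $p_{uv}$ opposite $v$, and the middle vertex of each path of length two with one of its ends. Cut $(i-1)/2$ of the paths of length three once, and all the others three times. The resulting cut $\xi(X)$ has $3D\mu-(i-1)+\mu+i=k$ edges.

Given $J$ and $Y$, put $E^1=\emptyset$ and
$$E^0=\{uv:uv\in J\setminus\delta(Y)\}\cup\{up_{uv}:uv\in J\cap\delta(Y)\}.$$
On every feasible cut the error function equals $|J\cap\delta(X+Y)|\ge1$. Hence $(G,k)$ simulates $H$.

Take $\xi$ and $f$ from Lemma 6, and let $\rho\le2^{c_1s-1}$. Let $w$ equal $1+2k\rho$ on $E^0$ and $1$ elsewhere. Then $w^{\mathsf T}\xi=k+2k\rho f(\xi)<2k$, while $\mathrm{opt}(w)>2k\rho$. Since $s=\Theta(n^{1/4})$, the theorem follows. ∎

### 6.3. Exact Matchings and Minor-Closed Classes

**Proof of Corollary 1.** We use the transformation in Proposition 1 of [9]. Triangulate a square grid $G$ and take the dual graph. Replace each dual vertex by a triangle and each dual edge by a path of length three. The result is planar, has maximum degree three, and has $12(|V(G)|-2)$ vertices.

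A perfect matching uses the middle edges of zero or two of the three paths at each triangle, and every such choice extends to a perfect matching. These choices are the even subgraphs of the dual, that is, the cuts of the triangulation.

Color red the middle edges that correspond to edges of $G$. Projection onto the red coordinates maps the polytope of perfect matchings with $k$ red edges onto $\mathrm{KCUT}(G,k)$. Apply Theorem 1 with $k=m/2$. ∎

**Proof of Corollary 2.** For bounded treewidth, use Proposition 1. A minor-closed class of unbounded treewidth contains every square grid [17], and Theorem 1 applies. ∎

## 7. FINAL REMARKS

Level $d$ of the Lasserre hierarchy is a formulation of size $n^{O(d)}$. By Theorem 1, it needs $\Omega(\sqrt n/\log n)$ levels to be exact on square grids with $\kappa=\Omega(m)$.

Our constants are very small and have not been optimized. The results do not conflict with the good behavior observed in [9] on small instances with random weights. They also do not cover programs whose constraints are built from the weights.

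We do not know whether the exponent $1/4$ in Theorem 2 can be raised to $1/2$. Nor does this work decide whether the planar problem can be solved in polynomial time when the weights are written in binary.

## REFERENCES

[1] D. Avis and H.R. Tiwary, On the extension complexity of combinatorial polytopes, Math Program 153 (2015).

[2] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Appl Math 89 (1998).

[3] F. Barahona, The max-cut problem on graphs not contractible to $K_5$, Oper Res Lett 2 (1983).

[4] F. Barahona, On cuts and matchings in planar graphs, Math Program 60 (1993).

[5] H.L. Bodlaender, A partial k-arboretum of graphs with bounded treewidth, Theoret Comput Sci 209 (1998).

[6] B. Bollobás, The isoperimetric number of random regular graphs, European J Combin 9 (1988).

[7] J. Briët, D. Dadush, and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math Program 153 (2015).

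[8] M. Bruglieri, F. Maffioli, and M. Ehrgott, Cardinality constrained minimum cut problems: Complexity and algorithms, Discrete Appl Math 137 (2004).

[9] M. Bruglieri, F. Maffioli, and M. Trubian, Solving minimum k-cardinality cut problems in planar graphs, Networks 48 (2006), 195–208.

[10] J. Gouveia, P.A. Parrilo, and R.R. Thomas, Lifts of convex sets and cone factorizations, Math Oper Res 38 (2013).

[11] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret Comput Sci 259 (2001).

[12] X. Jia, O. Svensson, and W. Yuan, The exact bipartite matching polytope has exponential extension complexity, Proc SODA 2023, arXiv:2211.09106.

[13] P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

[14] J.R. Lee, P. Raghavendra, and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, Proc STOC 2015.

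[15] M. Nägele, C. Nöbel, and R. Zenklusen, On the complexity of the odd-red bipartite perfect matching polytope, arXiv:2603.18232, 2026.

[16] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, October 2026, github.com/openai/math.

[17] N. Robertson and P.D. Seymour, Graph minors V: Excluding a planar graph, J Combin Theory Ser B 41 (1986).

[18] T. Rothvoss, The matching polytope has exponential extension complexity, J ACM 64 (2017).

[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.
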